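\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}

\title{Product form, linear quasipotentials and a converse to Jackson's theorem for light--tailed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We ask which generalised Jackson networks (GJN) have independent stationary queue lengths. The routing matrix and the shapes of the interarrival and service time distributions are fixed, the distributions have regular light tails, and the rates vary. It is proved that the queue lengths are independent at all subcritical rates if and only if every station that feeds another station has exponential service times and Poisson exogenous arrivals, if any. For phase--type distributions, independence on a set of rates of positive Lebesgue measure is enough. Independence at one rate vector is not. For an explicit open set of rates, called balanced, we obtain an equation for the Hamiltonian that is necessary both for independence and for linearity of the quasipotential. If the interarrival distribution functions have positive finite derivatives at zero, the equation fails at almost all balanced rates for every network that is not of the above exponential type.
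\end{abstract}

\section{Introduction}
\label{sec:intro}

Jackson's theorem \cite{Jac57} says that, in an open network of single server stations with Poisson input and exponential service times, the stationary queue lengths are independent. No such formula is known for a generalised Jackson network (GJN), where the distributions are arbitrary. One has instead a Large Deviation Principle (LDP), according to which the queue length vector is near $nx$ with probability roughly $e^{-nV(x)}$, see Puhalskii \cite{Puh25,Puh26}. For a Jackson network the quasipotential $V$ is linear, which is what independence amounts to on that scale. This paper asks whether any other GJN has independent queues, or at least a linear quasipotential.

Our starting point is an observation in Puhalskii \cite{Puh26}. That paper identifies the Hamiltonian $H_0$ of a GJN and associates a momentum with each coordinate axis. For two stations, the two momenta determine a point $\hat\theta$ of the plane, and the optimal trajectories are arranged differently according as $H_0(\hat\theta)$ is positive or negative. Jackson networks lie on the border, $H_0(\hat\theta)=0$. We show that this equation is necessary for independence, and for linearity of $V$, for any number of stations, provided the rates satisfy an explicit balance condition. As the rates vary, it turns into a functional equation for the Laplace transforms of the interarrival and service times. That equation can be analysed completely when the interarrival distributions behave linearly at zero.

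The outcome is a converse to Jackson's theorem for distributions with regular light tails, a class that includes phase--type, gamma and bounded distributions. If the queue lengths are independent at all subcritical rates, then all distributions are exponential, except possibly at the stations that feed no other station. For phase--type distributions, any set of rates of positive measure will do. Examples show that a single rate vector will not do, and that the restrictions in our statements on $V$ cannot be dropped.

Converse results have been available for other notions of product form. Chandy, Howard and Towsley \cite{CHT77} and Chao, Miyazawa, Serfozo and Takada \cite{CMST98} treat factorisation over complete Markovian states of the stations, which can be substituted in the balance equations. Queue lengths alone satisfy no closed balance equations, and we know of no earlier converse for them. For Brownian models, Harrison and Williams \cite{HW87} prove that product form is equivalent to skew symmetry. Dai, Miyazawa and Wu \cite{DMW14} express that condition geometrically, in terms of the Brownian counterpart of $\hat\theta$. Kella \cite{Kel00} proves a negative result for L\'evy driven fluid networks. Brownian limits involve two moments only and are often of product form for nonexponential networks, see also Dai, Glynn and Xu \cite{DGX}, so they cannot decide the question.

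Section~\ref{sec:model} contains the model, the hypotheses and the statements. The equation $H_0(\hat\theta)=0$ is derived from linearity of $V$ in Section~\ref{sec:linear} and from independence in Section~\ref{sec:indep}. Section~\ref{sec:two} deals with the functional equation and completes the proofs. Section~\ref{sec:exceptions} presents the examples. Auxiliary estimates are left to the appendices.

\section{The Hamiltonian and product form}
\label{sec:model}

The network consists of single server FIFO stations $k\in\cK=\{1,\ldots,K\}$. The stations in a nonempty set $\cA\subset\cK$ receive exogenous renewal streams. A customer served at $k$ moves to $l$ with probability $p_{kl}$ and otherwise leaves. The matrix $P=(p_{kl})$ has spectral radius less than one. Every station can be reached from $\cA$, and every station sends customers to, or receives customers from, some other station. Station $k$ is called \emph{terminal} if $p_{kl}=0$ for all $l\ne k$.

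The interarrival times at $l\in\cA$ are distributed as $\xi_l/\lambda_l$ and the service times at $k$ as $\eta_k/\mu_k$, where $\xi_l$ and $\eta_k$ are strictly positive random variables of mean one. All interarrival times, service times and routing decisions are independent. We refer to $P$, $\cA$ and the distributions of the $\xi_l$ and $\eta_k$ as the \emph{design}, and to the positive numbers $\lambda_l$ and $\mu_k$ as the \emph{rates}. The design is of \emph{Jackson type} if, for every nonterminal $k$, $\eta_k$ is exponential and, when $k\in\cA$, so is $\xi_k$.

Let $c_{lk}$ denote the entries of $(I-P)^{-1}$. Then $a_{lk}=c_{lk}/c_{kk}$ is the probability that a customer at $l$ ever visits $k$. The rates are \emph{subcritical} if
\[
\nu_k:=\sum_{l\in\cA}\lambda_lc_{lk}<\mu_k\quad\text{for all }k.
\]
Only subcritical rates are considered.

Let $X(t)$ consist of the queue length vector $Q(t)$, the elapsed interarrival times and the elapsed service times, the latter being zero at idle stations. This is a Markov process. We say that the network has \emph{product form} at given rates if $X$ has a stationary distribution under which $Q_1,\ldots,Q_K$ are independent. Nothing is required of the marginal distributions or of the other components of $X$.

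Regular light tails are understood in the sense of the next two hypotheses, which are in force throughout. In them, $\zeta$ is any of the $\xi_l$ and $\eta_k$, and $\beta=\sup\{s:\E e^{s\zeta}<\infty\}$.
\begin{enumerate}
\item $\beta>0$, and $\E e^{s\zeta}\to\infty$ as $s\uparrow\beta$.
\item For every $s<\beta$, $\E(e^{s(\zeta-t)}\,|\,\zeta>t)$ is bounded over $t\ge0$ with $\bP(\zeta>t)>0$.
\end{enumerate}
Phase--type, gamma and bounded distributions qualify, as do those with an increasing hazard rate. A third hypothesis is assumed only where mentioned.
\begin{enumerate}
\item[3.] For every nonterminal $l\in\cA$, $s\,\E e^{-s\xi_l}$ is bounded away from zero and infinity as $s\to\infty$.
\end{enumerate}
It holds if the distribution functions of the $\xi_l$ have positive finite right derivatives at zero.

Following Puhalskii \cite{Puh26}, define $f_l$ and $g_k$ on $(-1,\infty)$ by
\[
\E e^{-f_l(u)\xi_l}=\frac1{1+u}\,,\qquad \E e^{-g_k(u)\eta_k}=\frac1{1+u}\,.
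\]
By hypothesis 1, $s\mapsto-\ln\E e^{-s\zeta}$ is an analytic concave bijection of $(-\beta,\infty)$ onto $\R$ with a positive derivative. Hence, each of these functions, say $f$, is analytic, with $f(0)=0$, $f'(0)=1$ and $f'>0$. The function $f(e^\vartheta-1)$ is convex in $\vartheta$, strictly so if $\zeta$ is nonconstant. In particular, $f(u)\ge\ln(1+u)$. One has $f(u)\equiv u$ if and only if $\zeta$ is exponential.

With a row vector $\theta\in\R^K$ we always associate the column vector $w$ with entries $w_k=e^{\theta_k}-1$. For $J\subset\cK$, let
\begin{align*}
h_k(\theta)&=\frac{(Pw)_k-w_k}{1+w_k}\,,\\
H_J(\theta)&=\sum_{l\in\cA}\lambda_lf_l(w_l)+\sum_{k\notin J}\mu_kg_k(h_k(\theta))+\sum_{k\in J}\mu_kg_k(h_k(\theta)^+),
\end{align*}
and let $H_0=H_\emptyset$. Every summand is convex in $\theta$ because $\ln(1+h_k(\theta))$ is convex. Let $L_J(y)=\sup_\theta(\theta y-H_J(\theta))$, which is nonnegative. The cost of an absolutely continuous trajectory $q:[0,T]\to\R_+^K$ is
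\[
\int_0^TL_{J(t)}(\dot q(t))\,dt,\qquad\text{where }J(t)=\{k:q_k(t)=0\}.
\]
The quasipotential $V(x)$ is the infimum of the costs of the trajectories from $0$ to $x$, with $T$ free. It is positively homogeneous.

Our proofs use only this definition of $V$. Its probabilistic meaning comes from Puhalskii \cite{Puh25} and \cite[Section 2]{Puh26}: if $\cA=\cK$, the $\xi_l$ are unbounded and spread out, and all distribution functions have positive finite right derivatives at zero, then the stationary vectors $Q/n$ obey the LDP with deviation function $V$.

The momenta associated with the $x_k$--axis are those with $h_l(\theta)=0$ for all $l\ne k$, cf.\ \cite[Appendix C]{Puh26}. They form a curve $\theta^{(k)}(\vartheta)$, $\vartheta\in\R$, given by $w_l=a_{lk}(e^\vartheta-1)$. On this curve $H_0$ equals
\begin{equation}
\label{eq:chi}
\chi_k(\vartheta)=\sum_{l\in\cA}\lambda_lf_l\bigl(a_{lk}(e^\vartheta-1)\bigr)+\mu_kg_k\bigl((e^{-\vartheta}-1)/c_{kk}\bigr).
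\end{equation}
The function $\chi_k$ is convex, $\chi_k(0)=0$ and $\chi_k'(0)=(\nu_k-\mu_k)/c_{kk}<0$. So it has at most one positive root, which we denote by $\hat\theta_k$, and $\chi_k'(\hat\theta_k)>0$. Let $\hat\theta=(\hat\theta_1,\ldots,\hat\theta_K)$ and $\hat w_k=e^{\hat\theta_k}-1$. We call the rates \emph{balanced} if all the roots exist and
\begin{equation}
\label{eq:bal}
a_{lk}\hat w_k<\hat w_l\quad\text{for all }l\ne k.
\end{equation}
For exponential distributions $\hat w_k=\mu_k/\nu_k-1$, so \eqref{eq:bal} says that no station is much more heavily loaded than the stations downstream of it.

Finally, for $B\subset\cK$, let $\theta^B$ denote the vector that agrees with $\theta$ on $B$ and satisfies $h_l(\theta^B)=0$ for $l\notin B$. In terms of $w$, it is the $P$--harmonic extension from $B$.

Here is the main result.

\begin{theorem}
\label{the:main}
Let hypotheses 1 and 2 hold. The network has product form at all subcritical rates if and only if the design is of Jackson type. If all distributions are of phase type and the design is not of Jackson type, then the rates at which the network has product form make up a set of Lebesgue measure zero.
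\end{theorem}

It rests on the next two theorems. The first concerns fixed rates.

\begin{theorem}
\label{the:fixed}
Let hypotheses 1 and 2 hold and let the rates be balanced.
\begin{enumerate}
\item[(i)] If the network has product form, or if $V$ is linear, then $H_0(\hat\theta)=0$.
\item[(ii)] Suppose, in addition, that $\hat w>P\hat w$ entrywise. Then $V$ is linear if and only if $H_0(\hat\theta^B)=0$ for all $B\subset\cK$, in which case $V(x)=\hat\theta x$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{the:generic}
Let hypotheses 1, 2 and 3 hold. The balanced rates form a nonempty open set. If the design is not of Jackson type, then $H_0(\hat\theta)\ne0$ for almost all balanced rates. At those rates the network does not have product form and $V$ is not linear.
\end{theorem}

\begin{remark}
Under the conditions of the LDP quoted above, the dependence in Theorem~\ref{the:generic} is exponentially strong. The marginal deviation functions $V_k(y)=\inf\{V(x):x_k=y\}$ are homogeneous. They are finite because a fast burst of arrivals at $k$ has a finite cost. So they are linear, and $V(x)\ne\sum_kV_k(x_k)$ for some $x$. For small $\epsilon$, the ratio of $\bP(\max_k|Q_k/n-x_k|<\epsilon)$ to $\prod_k\bP(|Q_k/n-x_k|<\epsilon)$ then grows or decays exponentially in $n$.
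\end{remark}

\section{Linear quasipotentials}
\label{sec:linear}

In this section we prove the assertions of Theorem~\ref{the:fixed} that concern $V$. We first construct some trajectories. For $b\in[0,1]^K$, let
\[
H^b(\theta)=\sum_{l\in\cA}\lambda_lf_l(w_l)+\sum_kb_k\mu_kg_k(h_k(\theta)).
\]
One can think of $b_k$ as the fraction of time that server $k$ works. The function $H^b$ is smooth and convex. If $b_k=1$ for all $k\notin J$, then $H^b\le H_J$, so that $v=\nabla H^b(\theta)$ satisfies
\begin{equation}
\label{eq:cost}
L_J(v)\le\theta v-H^b(\theta).
\end{equation}
Differentiation gives
\[
v_k=\tilde\lambda_k+\sum_ib_i\tilde\mu_i\tilde p_{ik}-b_k\tilde\mu_k,
\]
where $\tilde\lambda_k=\lambda_kf_k'(w_k)(1+w_k)$ for $k\in\cA$, $\tilde\lambda_k=0$ for $k\notin\cA$, and
\[
\tilde\mu_k=\mu_kg_k'(h_k(\theta))(1+h_k(\theta)),\qquad
\tilde p_{ik}=\frac{p_{ik}(1+w_k)}{1+(Pw)_i}\,.
\]
Given $\theta$ and $B\subset\cK$, Brouwer's theorem provides $b$ such that $b_k=1$ for $k\in B$ and
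\[
b_k=\min\Bigl(1,\ \bigl(\tilde\lambda_k+\sum_ib_i\tilde\mu_i\tilde p_{ik}\bigr)/\tilde\mu_k\Bigr)\quad\text{for }k\notin B.
\]
We say that this $b$ and the corresponding $v$ are \emph{adapted} to $(\theta,B)$. Then $v_k\ge0$ for $k\notin B$, and $v_k=0$ whenever $b_k<1$.

If $x\in\R_+^K$ has support $B$, then $x+tv$ stays in $\R_+^K$ for small $t>0$ and its coordinates with $b_k<1$ vanish. By \eqref{eq:cost}, $V(x+tv)\le V(x)+t(\theta v-H^b(\theta))$. Thus, if $V(x)\equiv\alpha x$, then
\begin{equation}
\label{eq:sub}
(\alpha-\theta)v\le-H^b(\theta).
\end{equation}

\begin{lemma}
\label{le:face}
Suppose that $V(x)\equiv\alpha x$, that $B\ne\emptyset$, and that $\alpha^B_l<\alpha_l$ for all $l\notin B$. Then $H_0(\alpha^B)=0$.
\end{lemma}

\begin{proof}
Let $b$ and $v$ be adapted to $(\alpha^B,B)$. Then $(\alpha-\alpha^B)v\ge0$ and $H^b(\alpha^B)=H_0(\alpha^B)$. By \eqref{eq:sub}, $H_0(\alpha^B)\le0$.

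Suppose that the inequality is strict. Let $e_k$ denote the $k$--th unit vector. Choose $\delta>0$ such that, for every $k\in B$, the vector $\theta=(\alpha+\delta e_k)^B$ satisfies $H_0(\theta)\le0$ and $\theta_l\le\alpha_l$ for $l\notin B$.

Consider any trajectory from $0$ to $x=\sum_{k\in B}e_k$. Let $y$ be its position at the last time when some coordinate in $B$, say the $k$--th, vanishes, and let $\theta$ correspond to that $k$. After that time $J(t)$ does not meet $B$. So $H_{J(t)}(\theta)=H_0(\theta)\le0$ and $L_{J(t)}(\dot q)\ge\theta\dot q$. Since $y_k=0$, the cost of the trajectory is at least
\[
\alpha y+\theta(x-y)=\theta x+(\alpha-\theta)y\ge\alpha x+\delta.
\]
This contradicts $V(x)=\alpha x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:fixed}(i) for linear $V$]
Let $V(x)\equiv\alpha x$. By Lemma~\ref{le:lyap}, all $\alpha_k$ are positive. Let $k$ minimise $t_k=(e^{\alpha_k}-1)/\hat w_k$. By \eqref{eq:bal},
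\begin{equation}
\label{eq:ratio}
a_{lk}(e^{\alpha_k}-1)<t_k\hat w_l\le e^{\alpha_l}-1\quad\text{for }l\ne k.
\end{equation}
Lemma~\ref{le:face} with $B=\{k\}$ gives $\chi_k(\alpha_k)=0$, so $t_k=1$. Hence, $\alpha\ge\hat\theta$.

Now let $k$ be arbitrary and $\theta=\theta^{(k)}(\hat\theta_k)$. Then $\theta_k\le\alpha_k$ and, by \eqref{eq:bal}, $\theta_l<\alpha_l$ for $l\ne k$. Let $b$ and $v$ be adapted to $(\theta,\emptyset)$, so that $v\ge0$. Since $H_0(\theta)=0$ and $h_k(\theta)<0$,
\[
H^b(\theta)=(1-b_k)\mu_k|g_k(h_k(\theta))|\ge0.
\]
By \eqref{eq:sub}, we have $b_k=1$, $v_l=0$ for $l\ne k$, and $(\alpha_k-\hat\theta_k)v_k=0$. As $b_k=1$, the functions $H^b$ and $H_0$ agree on the curve $\theta^{(k)}(\cdot)$. Differentiating along the curve yields $v_k=\chi_k'(\hat\theta_k)>0$. Thus $\alpha=\hat\theta$, and it remains to apply Lemma~\ref{le:face} with $B=\cK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:fixed}(ii)]
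The difference $d$ between $\hat w$ and its harmonic extension from $B$ vanishes on $B$ and satisfies $d>Pd$ off $B$. Hence, $\hat\theta^B_l<\hat\theta_l$ for $l\notin B$. Necessity now follows from the equality $\alpha=\hat\theta$ and Lemma~\ref{le:face}.

Conversely, suppose that $H_0(\hat\theta^B)=0$ for all $B$. Taking $\theta=\hat\theta^{\cK\setminus J}$ in the definition of $L_J$ shows that
\begin{equation}
\label{eq:lower}
L_J(y)\ge\hat\theta y\quad\text{if }y_k=0\text{ for all }k\in J.
\end{equation}
Since $\dot q_k=0$ a.e.\ on the set where $q_k=0$, we obtain $V(x)\ge\hat\theta x$.

Let $x$ have support $B\ne\emptyset$, let $b$ and $v$ be adapted to $(\hat\theta^B,B)$, and let $J=\{l\notin B:v_l=0\}$. By \eqref{eq:lower} and \eqref{eq:cost}, $\hat\theta v\le L_J(v)\le\hat\theta^Bv$. It follows that $v_l=0$ for all $l\notin B$ and that $L_J(v)=\hat\theta v$.

Moreover, $v\ne0$. Otherwise $\hat\theta^B$ would minimise $H^b$, with value $0=H^b(0)$. Then $\nabla H^b(0)=0$, i.e.\ $b_k\mu_k=\nu_k$ for all $k$, which is false for $k\in B$. Since $\hat\theta v\ge0$ and $\hat\theta>0$, some entry of $v$ is positive.

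So, moving from $x$ in the direction $-v$, one reaches a point $y\in\R_+^K$ of smaller support, and the segment from $y$ to $x$ costs $\hat\theta(x-y)$. By induction on the size of the support, $V(x)\le\hat\theta x$.
\end{proof}

\begin{remark}
The optimal trajectories just found have at most $K$ segments, their supports increase, and the $k$--th component of the momentum equals $\hat\theta_k$ once $q_k$ is positive. Thus, in this case, they have the structure conjectured in \cite{Puh26}.
\end{remark}

\section{Independent queues}
\label{sec:indep}

For exact independence we use exponential test functions of the kind employed for GJN by Miyazawa \cite{Miy17}, so that no LDP is needed. The next lemma is proved in Appendix~\ref{sec:test}.

\begin{lemma}
\label{le:test}
For every $\theta$ there is a function $\Phi_\theta$ of the state such that $\Phi_\theta/e^{\theta Q}$ lies between two positive constants, locally uniformly in $\theta$. Under any stationary distribution of $X$ the following holds.
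\begin{enumerate}
\item[(a)] If $\E\Phi_\theta<\infty$, then
\[
H_0(\theta)\,\E\Phi_\theta=\sum_k\mu_kg_k(h_k(\theta))\,\E(\Phi_\theta;\,Q_k=0).
\]
\item[(b)] If $\theta=\theta^{(k)}(\vartheta)$, $\chi_k(\vartheta)<0$ and $\E(\Phi_\theta;\,Q_k=0)<\infty$, then $\E\Phi_\theta<\infty$.
\item[(c)] Each $Q_k$ has a finite exponential moment.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{the:fixed}(i) for product form]
Let $M_k(\vartheta)=\E e^{\vartheta Q_k}$ and $\alpha_k=\sup\{\vartheta:M_k(\vartheta)<\infty\}$. By (c), $\alpha_k\in(0,\infty]$. Flow balance gives $\bP(Q_k=0)=1-\nu_k/\mu_k>0$. By independence,
\begin{equation}
\label{eq:factor}
\E\Phi_\theta\asymp\prod_lM_l(\theta_l),\qquad
\E(\Phi_\theta;\,Q_k=0)\asymp\prod_{l\ne k}M_l(\theta_l),
\end{equation}
where $\asymp$ means that each side is at most a constant multiple of the other, locally uniformly in $\theta$.

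Let $k$ minimise $t_k=(e^{\alpha_k}-1)/\hat w_k$ and suppose that $t_k<1$. By \eqref{eq:ratio}, there is $\vartheta\in(\alpha_k,\hat\theta_k)$ such that $\theta^{(k)}_l(\vartheta)<\alpha_l$ for all $l\ne k$. By (b) and \eqref{eq:factor}, $M_k(\vartheta)<\infty$, which is impossible. Hence, $\alpha\ge\hat\theta$.

Now let $k$ be arbitrary. For $0<\vartheta<\hat\theta_k$, part (a) applies to $\theta=\theta^{(k)}(\vartheta)$ and reads
\[
\chi_k(\vartheta)\,\E\Phi_\theta=\mu_kg_k(h_k(\theta))\,\E(\Phi_\theta;\,Q_k=0).
\]
As $\vartheta\uparrow\hat\theta_k$, $\chi_k(\vartheta)$ tends to zero, whereas $g_k(h_k(\theta))$ has a negative limit. By \eqref{eq:factor}, $M_k(\vartheta)\to\infty$.

Finally, apply (a) to $\theta=t\hat\theta$ with $0<t<1$. By \eqref{eq:factor}, for a constant $C$,
\[
|H_0(t\hat\theta)|\le C\sum_k\frac1{M_k(t\hat\theta_k)}\,.
\]
The right--hand side tends to zero as $t\uparrow1$.
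\end{proof}

\section{Two stations}
\label{sec:two}

We now take the roots $\hat w_k$, rather than the service rates, as the free parameters. For $u>-1$, let
\begin{equation}
\label{eq:m}
m_{lk}(u)=-\frac{f_l(a_{lk}u)}{g_k\bigl(-u/(c_{kk}(1+u))\bigr)}\,,\qquad m_{lk}(0)=c_{lk}.
\end{equation}
These functions are analytic, and they are positive when $a_{lk}>0$. By \eqref{eq:chi}, the equation $\chi_k(\theta_k)=0$ with $\theta_k>0$ amounts to
\begin{equation}
\label{eq:mu}
\mu_k=\sum_{l\in\cA}\lambda_lm_{lk}(w_k).
\end{equation}
With these service rates, $H_0(\theta)=\sum_{l\in\cA}\lambda_lE_l(\theta)$, where
\[
E_l(\theta)=f_l(w_l)+\sum_km_{lk}(w_k)\,g_k(h_k(\theta)).
\]
The $E_l$ are analytic on $\R^K$ and depend on the design only. To decide whether they vanish, it suffices to look at two stations at a time.

\begin{lemma}
\label{le:rigid}
Let hypothesis 3 hold. Suppose that $l\in\cA$, that $E_l\equiv0$, and that $j$ is a nonterminal station with $a_{lj}>0$. Then $\xi_l$ and $\eta_j$ are exponential.
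\end{lemma}

\begin{proof}
\emph{Step 1: reduction to two stations.} Pick $k\ne j$ with $p_{jk}>0$. Restrict $\theta$ by the conditions $h_i(\theta)=0$ for $i\ne j,k$, and use $u=w_j$ and $v=w_k$ as coordinates. Then $w_l=bu+cv$, where $b$ and $c$ are the probabilities that a customer at $l$ first enters $\{j,k\}$ at $j$ and at $k$, respectively. Similarly,
\[
w_j-(Pw)_j=\kappa_1(u-pv),\qquad w_k-(Pw)_k=\kappa_2(v-qu).
\]
Here $p=a_{jk}>0$ and $q=a_{kj}\ge0$. The number $1-\kappa_1$ is the probability that a customer leaving $j$ makes its next visit to $\{j,k\}$ at $j$, and $\kappa_2$ is defined likewise for $k$. Thus $\kappa_1,\kappa_2\in(0,1]$ and
\begin{equation}
\label{eq:det}
1-pq>0,\qquad b+cq=a_{lj}>0,\qquad bp+c=a_{lk}>0.
\end{equation}
Write $f=f_l$, $m_1=m_{lj}$, $m_2=m_{lk}$, $G_1(r)=g_j(\kappa_1(r-1))$ and $G_2(r)=g_k(\kappa_2(r-1))$. The functions $G_i(e^\vartheta)$ are convex, are strictly increasing and vanish at $\vartheta=0$. The identity $E_l=0$ becomes
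\begin{equation}
\label{eq:FE}
f(bu+cv)+m_1(u)\,G_1\Bigl(\frac{1+pv}{1+u}\Bigr)+m_2(v)\,G_2\Bigl(\frac{1+qu}{1+v}\Bigr)=0,\quad u,v>-1.
\end{equation}

\emph{Step 2: $m_1$ is a power function.} Fix $v>0$ and let $L=\ln(1+pv)$. Let $R(\vartheta)$ be the sum of the first and third terms of \eqref{eq:FE} at $u=e^\vartheta-1$. Both terms are convex and nondecreasing in $\vartheta$. On the other hand, by \eqref{eq:FE},
\[
R(\vartheta)=-m_1(e^\vartheta-1)\,G_1(e^{L-\vartheta}),
\]
so that $R(0)<0$ and $R(L)=0$. Therefore,
\[
R(0)\le R(\vartheta)\le(1-\vartheta/L)R(0)\quad\text{for }0\le\vartheta\le L.
\]
Keep $\vartheta\ge0$ fixed and let $v\to\infty$. Then $R(\vartheta)/R(0)\to1$, i.e.
\[
\frac{m_1(e^\vartheta-1)}{m_1(0)}=\lim_{L\to\infty}\frac{G_1(e^L)}{G_1(e^{L-\vartheta})}\,.
\]
The right--hand side turns sums of values of $\vartheta$ into products, and the left--hand side is continuous and positive. Hence, $m_1(u)=m_1(0)(1+u)^\gamma$ for some $\gamma$ and all $u\ge0$. By analyticity, this holds for all $u>-1$.

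\emph{Step 3: the power equals one.} Station $l$ is nonterminal, since it either equals $j$ or leads to $j$. By hypothesis 3, $f(u)/u$ is bounded away from zero and infinity as $u\to\infty$. For $u\ge1$, the absolute value of the denominator in \eqref{eq:m} is bounded below by a positive constant. It is at most $\ln(1+u)$ because $g_j(s)\ge\ln(1+s)$ and $c_{jj}\ge1$. So $\gamma=1$.

If $q>0$, Steps 2 and 3 apply with the stations interchanged and give $m_2(v)=m_2(0)(1+v)$. If $q=0$, the third term of \eqref{eq:FE} depends on $v$ only.

\emph{Step 4: second derivatives.} Let $r_1$ and $r_2$ denote the arguments of $G_1$ and $G_2$ in \eqref{eq:FE}, and let
\[
n_0=(b,c)^T,\qquad n_1=(-r_1,p)^T,\qquad n_2=(q,-r_2)^T.
\]
By Step 3, taking the Hessian of \eqref{eq:FE} in $(u,v)$ gives, whether $q$ is positive or zero,
\[
f''(bu+cv)\,n_0n_0^T+\frac{m_1(0)\,G_1''(r_1)}{1+u}\,n_1n_1^T+\psi(u,v)\,n_2n_2^T=0
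\]
for some scalar function $\psi$. By \eqref{eq:det}, no two of $n_0$, $n_1$ and $n_2$ are parallel when $(u,v)$ is near the origin. The three matrices $n_in_i^T$ are then linearly independent, so $f''$ and $g_j''$ vanish near zero. By analyticity, $f(u)\equiv g_j(u)\equiv u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:generic}]
The roots $\hat\theta_k$ are simple, so they persist and vary continuously under small changes of the rates. Hence, the set of balanced rates is open.

Every station can be reached from a nonterminal $l\in\cA$, and such a $\xi_l$ is nonconstant by hypothesis 3. So every $\chi_k$ is strictly convex. Take any $\lambda$, let $w_l=t\sum_kc_{lk}$ with $t>0$, and define $\mu$ by \eqref{eq:mu}. Then $\chi_k$ vanishes at $0$ and at $\theta_k>0$, so $\chi_k'(0)<0$. Thus the rates are subcritical and $\hat w=w$. Since $w>Pw$, the first lines of the proof of Theorem~\ref{the:fixed}(ii) with $B=\{k\}$ give \eqref{eq:bal}. So the set is nonempty.

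Suppose that the design is not of Jackson type. If $\eta_j$ is nonexponential for a nonterminal $j$, choose $l\in\cA$ with $a_{lj}>0$. If $\xi_l$ is nonexponential for a nonterminal $l$, choose $j=l$. By Lemma~\ref{le:rigid}, $E_l\not\equiv0$. The analytic function $(\lambda,\theta)\mapsto\sum_i\lambda_iE_i(\theta)$ is therefore not identically zero, and its zero set is null. The balanced rates with $H_0(\hat\theta)=0$ lie in the image of that set under the smooth map $(\lambda,\theta)\mapsto(\lambda,\mu)$ given by \eqref{eq:mu}, so they form a null set too. The last assertion follows from Theorem~\ref{the:fixed}(i).
\end{proof}

\begin{remark}
As $t\downarrow0$ in this proof, $\mu_k\to\nu_k$. So balanced rates occur in arbitrarily heavy traffic.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Suppose that the network has product form at all subcritical rates. By Lemma~\ref{le:light}, hypothesis 3 holds. By Theorem~\ref{the:generic}, the design is of Jackson type. For phase--type distributions, product form on a set of positive measure implies product form at all subcritical rates, by Lemma~\ref{le:analytic}. This gives the second assertion.

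Conversely, let the design be of Jackson type. The nonterminal stations receive no customers from the terminal ones, so they form a Jackson network. In equilibrium their queue lengths at time $0$ are independent. The streams that they have sent to the different terminal stations by time $0$ are independent Poisson processes, which are independent of those queue lengths, see Kelly \cite{Kel79}. A terminal station is a subcritical single server queue fed by one such stream and, possibly, by its own renewal stream, which we take stationary and independent of the rest. Feedback from the station to itself merely compounds the service times. By the construction of Loynes \cite{Loy62}, the station has a stationary state that is a function of its own past input, service times and routing decisions. Hence, all queue lengths are independent.
\end{proof}

\section{Some exceptions}
\label{sec:exceptions}

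\subsection*{One rate vector is not enough}

Consider $K\ge2$ exponential servers in series, with $\cA=\{1\}$, $\lambda_1=1$ and $\mu_1>\ldots>\mu_K>1$. Suppose that $\xi_1$, which has mean one, satisfies
\begin{equation}
\label{eq:match}
\E e^{-(\mu_k-1)\xi_1}=1/\mu_k,\qquad k\in\cK.
\end{equation}
We claim that the stationary distribution of $Q$ is exactly Jackson's,
\[
\pi_0(x)=\prod_k(1-1/\mu_k)\mu_k^{-x_k}.
\]

Let $\pi_i$ be $\pi_0$ conditioned on the first $i$ stations being empty. Let $S$ be the generator of the line with arrivals switched off, and let $A_i$ add a customer at station $i$. Both act on measures. For $i<K$, Jackson's theorem and lack of memory give, respectively,
\[
\pi_iS=\pi_i-\pi_iA_{i+1},\qquad \pi_iA_{i+1}=\mu_{i+1}\pi_i-(\mu_{i+1}-1)\pi_{i+1}.
\]
So $\pi_iS=(\mu_{i+1}-1)(\pi_{i+1}-\pi_i)$, while $\pi_KS=0$. The span of the $\pi_i$ thus contains $\pi_0A_1$ and is invariant under $S$, with the distinct eigenvalues $0$ and $-(\mu_k-1)$.

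By \eqref{eq:match}, on this span the operators $\E e^{\xi_1S}$ and $\E\int_0^{\xi_1}e^{tS}dt$ both equal $(I-S)^{-1}$. Since $\pi_0A_1=\pi_0(I-S)$, both map $\pi_0A_1$ to $\pi_0$. The first fact says that $\pi_0$ is stationary at arrival epochs. The second says that it is then the time--stationary distribution as well.

Nonexponential $\xi_1$ of this kind exist. Take the density
\[
e^{-t}+\epsilon\sum_{i=2}^{K+4}\gamma_ie^{-it}.
\]
The conditions on the total mass, the mean and \eqref{eq:match} are $K+2$ homogeneous linear equations in $K+3$ coefficients $\gamma_i$, so they have a nonzero solution. For small $\epsilon$ the density is positive on $[0,\infty)$. Its Laplace transform is rational, with a unique pole of maximal real part, so it is of phase type by O'Cinneide \cite{OC90}. Here $\hat w_k=\mu_k-1$, and the rates are balanced. Thus, the null sets in Theorems~\ref{the:main} and \ref{the:generic} may be nonempty.

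\subsection*{Hypothesis 3 is needed for the quasipotential}

Suppose that all entries of $P$ are $0$ or $1$, so that the network is made of trees directed towards their roots. Let all $\xi_l$ and $\eta_k$ be gamma with a common shape $r$. Then $f_l(e^\vartheta-1)=g_k(e^\vartheta-1)=r(e^{\vartheta/r}-1)$, and $\ln(1+h_k(\theta))$ is linear in $\theta$. So $H_J(\theta)=rH_J^{\exp}(\theta/r)$ and $V=rV^{\exp}$, where the superscript refers to the exponential network with the same rates. We have
\[
H_0^{\exp}(\theta)=\sum_k\Bigl(\nu_k-\frac{\mu_k}{1+w_k}\Bigr)\bigl(w_k-(Pw)_k\bigr).
\]
Theorem~\ref{the:fixed}(ii), applied to the exponential network, shows that
\[
V(x)=r\sum_kx_k\ln(\mu_k/\nu_k)
\]
on a nonempty open set of rates, and these rates are balanced for both networks. For discrete--time queues in series, a related invariance of rate functions was found by Ganesh, O'Connell and Prabhakar \cite{GOP03}. Yet, by Theorem~\ref{the:main}, for $r=2,3,\ldots$ the queue lengths are dependent at almost all rates.

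\subsection*{Balance is needed for the quasipotential}

Consider two stations in series, where $\eta_1$ can take arbitrarily small values, so that the slope of $g_1(e^\vartheta-1)$ tends to infinity. Fix $\lambda$ and $\mu_1$ such that $\hat\theta_1$ exists. For large $\mu_2$, the convex function $H_0(\hat\theta_1,\cdot)$ has a positive root $\alpha_2$, and $\alpha_2\to\infty$ as $\mu_2\to\infty$. Let $\alpha=(\hat\theta_1,\alpha_2)$ and $v=\nabla H_0(\alpha)$. For large $\mu_2$ we have $h_1(\alpha)>0$ and $v_1<0<v_2$.

Then $H_0(\alpha)=H_{\{1\}}(\alpha)=H_{\{2\}}(\hat\theta_1,0)=0$. As in \eqref{eq:lower}, this gives $V(x)\ge\alpha x$. Equality is attained by moving along the $x_1$--axis with momentum $(\hat\theta_1,0)$, which \eqref{eq:cost} permits for large $\mu_2$, and then in the direction $v$. So $V$ is linear on a set of rates of positive measure, even though the distributions need not be exponential.

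We do not know whether the second assertion of Theorem~\ref{the:main} extends beyond phase--type distributions. This example shows that $V$ alone cannot settle the matter at unbalanced rates.

\appendix

\section{Proof of Lemma \ref{le:test}}
\label{sec:test}

The next lemma follows a construction of Ignatiouk-Robert and Tibi \cite{IRT} for Jackson networks.

\begin{lemma}
\label{le:lyap}
There are $\kappa<1$ and vectors $\theta^k=\theta^{(k)}(\vartheta_k)$ with $\vartheta_k>0$ and $H_0(\theta^k)<0$ such that $U(x)=\max_k\theta^kx$ satisfies
\[
\theta^kx\le\kappa U(x)\quad\text{whenever }x\in\R_+^K\text{ and }x_k=0.
\]
Moreover, $V(x)\ge U(x)>0$ for $x\ne0$.
\end{lemma}

\begin{proof}
Let $u_k=\sum_lc_{lk}$ and $y_k=\sum_lx_lc_{lk}$. Then $u_k=1+\sum_iu_ip_{ik}$ and $y_k=x_k+\sum_iy_ip_{ik}$. Hence, if $x_k=0$,
\[
y_k/u_k\le(1-1/u_k)\max_iy_i/u_i.
\]
Let $\theta^k_l=\ln(1+tc_{lk}/u_k)$. This vector lies on the $k$--th curve, and $\theta^kx$ is between $ty_k/((1+t)u_k)$ and $ty_k/u_k$. As $\chi_k'(0)<0$, the first assertion holds for small $t>0$.

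Consider a trajectory $q$. At almost every time with $q\ne0$, the derivative of $U(q)$ equals $\theta^k\dot q$ for a maximising $k$, and $q_k>0$ for that $k$. So $H_{J(t)}(\theta^k)=H_0(\theta^k)<0$, and the derivative is at most $L_{J(t)}(\dot q)$. At almost every time with $q=0$, the derivative is zero. Integrating gives $V\ge U$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:test}]
Regard each exogenous stream and each server as a renewal clock, a server's clock running only while the server is busy. Let $T$ denote a generic interval of a clock. Put $\sigma=\lambda_lf_l(w_l)$ and $z=1+w_l$ for stream $l$, and put $\sigma=\mu_kg_k(h_k(\theta))$ and $z=1+h_k(\theta)$ for server $k$. Then $z\,\E e^{-\sigma T}=1$. Let
\[
\varphi(a)=\E(e^{-\sigma(T-a)}\,|\,T>a).
\]
By hypothesis 2 and Jensen's inequality, $\varphi$ lies between positive constants, locally uniformly in $\theta$. Define $\Phi_\theta$ as $e^{\theta Q}$ times the product of the functions $\varphi$ of all clocks, evaluated at their current ages.

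Consider another network, in which each interval distribution is multiplied by $ze^{-\sigma t}$ and the routing matrix is $(\tilde p_{ik})$ from Section~\ref{sec:linear}. A clock that starts at age $a$, runs for time $t$, rings $N$ times and ends at age $a'$ contributes $z^Ne^{-\sigma t}\varphi(a')/\varphi(a)$ to the likelihood ratio. Together with the routing factor, each factor $z$ equals $e^{\theta\Delta Q}$, where $\Delta Q$ is the corresponding jump of $Q$. Hence, the likelihood ratio on $[0,t]$ is
\[
\frac{\Phi_\theta(X(t))}{\Phi_\theta(X(0))}\exp\Bigl(-\int_0^tH(\theta,Q(s))\,ds\Bigr),
\]
where
\[
H(\theta,Q)=H_0(\theta)-\sum_{k:\,Q_k=0}\mu_kg_k(h_k(\theta)).
\]
As neither network explodes, this is a martingale. Since $H(\theta,\cdot)$ is bounded, integration by parts gives, for every initial state $x$,
\begin{equation}
\label{eq:dynkin}
\E_x\Phi_\theta(X(t))=\Phi_\theta(x)+\int_0^t\E_x\bigl(H(\theta,Q(s))\Phi_\theta(X(s))\bigr)\,ds.
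\end{equation}
Integrating against the stationary distribution proves (a).

Let $\Psi$ be a finite sum of functions $\Phi_\theta$ and let $\mathcal L\Psi$ be the corresponding sum of $H(\theta,Q)\Phi_\theta$. Suppose that $\mathcal L\Psi\le-\delta\Psi+R$, where $\delta>0$, $R\ge0$ and $\E R<\infty$. By \eqref{eq:dynkin},
\[
\E_x\Psi(X(t))\le e^{-\delta t}\Psi(x)+\int_0^te^{-\delta(t-s)}\E_xR(X(s))\,ds.
\]
By stationarity, $\E(\Psi\wedge N)\le\E((e^{-\delta t}\Psi)\wedge N)+\E R/\delta$ for every $N$. Letting $t\to\infty$ and then $N\to\infty$ shows that $\E\Psi<\infty$.

For (b), take $\Psi=\Phi_\theta$ and let $R$ be a multiple of $\Phi_\theta1_{\{Q_k=0\}}$. For (c), take $\Psi=\sum_k\Phi_{\theta^k}$ with the vectors of Lemma~\ref{le:lyap}. On the set $\{Q_k=0\}$, $\Phi_{\theta^k}$ is at most a multiple of $\Psi^\kappa$. Hence, for some positive constants,
\begin{equation}
\label{eq:drift}
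\mathcal L\Psi\le-2\delta\Psi+C\Psi^\kappa\le-\delta\Psi+C'.
\end{equation}
So $\E\Psi<\infty$, which implies (c).
\end{proof}

\section{Light traffic}
\label{sec:light}

\begin{lemma}
\label{le:light}
If the network has product form at all subcritical rates, then hypothesis 3 holds.
\end{lemma}

\begin{proof}
Let $l\in\cA$ be nonterminal and let $p_{lk}>0$ with $k\ne l$. Take all service rates equal to one, $\lambda_l=\epsilon$, and $\lambda_i=\epsilon'\le\epsilon$ for the other $i\in\cA$. For small $\epsilon$, independence gives
\begin{equation}
\label{eq:both}
C^{-1}\epsilon^2\le\bP(Q_l>0,\,Q_k>0)=\nu_l\nu_k\le C\epsilon^2.
\end{equation}
Here and below, $C$ denotes constants that do not depend on $\epsilon$ or $\epsilon'$. We estimate the same probability directly.

\emph{Estimate from below.} Choose $t_0>0$ such that $\bP(\eta_l>t_0)$ and $\bP(\eta_k>t_0)$ are positive. Call an exogenous customer at $l$ good if the following occurs:
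\begin{itemize}
\item the next exogenous arrival at $l$ follows within time $t_0$;
\item the customer is routed to $k$ after its first service;
\item that service, the next service at $l$, and the customer's service at $k$ all last longer than $t_0$.
\end{itemize}
The probability of being good is a positive constant times $\bP(\xi_l\le\epsilon t_0)$. When a good customer leaves $l$, a new service starts there at once, and both stations are busy for the next $t_0$ time units. These time intervals are disjoint for different good customers, since they lie in different services at $l$. Averaging over time gives
\[
\epsilon\,\bP(\xi_l\le\epsilon t_0)\le C\,\bP(Q_l>0,\,Q_k>0).
\]
By \eqref{eq:both}, $\bP(\xi_l\le t)\le Ct$ for small $t$, hence for all $t$. So $s\,\E e^{-s\xi_l}\le C$.

\emph{Estimate from above.} Extend the stationary process to negative times. Attach to each exogenous customer its total service time over its whole route. Given the arrival epochs, these totals are independent. For some $s>0$ and $M\ge1$, their exponential moments of order $s$ are at most $M$.

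Let $T_i(n)$ be the time elapsed at $0$ since the $n$--th most recent arrival of stream $i$, with $T_i(0)=0$. The streams are stationary renewal processes, so
\[
\E e^{-sT_i(n)}\le(\lambda_i/s)\,\phi_i^{\,n-1}\quad\text{for }n\ge1,\qquad\text{where }\phi_i=\E e^{-s\xi_i/\lambda_i}.
\]
Note that $\max_i\phi_i\to0$ as $\epsilon\to0$.

A nonempty network does work at a rate of at least one. For small $\epsilon$, work arrives at a smaller mean rate, so the network has almost surely been empty in the past. Suppose that $Q_l(0)>0$ and $Q_k(0)>0$, and let $n_i$ customers of stream $i$ have arrived since the network was last empty. Then $\sum_in_i\ge2$, and the total service time of these customers exceeds $\max_iT_i(n_i)$. By Markov's inequality,
\[
\bP(Q_l>0,\,Q_k>0)\le\sum_{(n_i):\,\sum_in_i\ge2}M^{\sum_in_i}\,\min_i\E e^{-sT_i(n_i)}.
\]
For small $\epsilon$, the terms with $n_i=0$ for all $i\ne l$ sum to at most $C\epsilon\phi_l$. In the other terms we bound the minimum by $\prod_i(\E e^{-sT_i(n_i)})^{1/K}$. Once $M\phi_i^{1/K}\le1/2$ for all $i$, these terms sum to at most $C(\epsilon')^{1/K}$. Letting $\epsilon'\to0$ and using \eqref{eq:both} gives $\E e^{-s\xi_l/\epsilon}\ge\epsilon/C$ for all small $\epsilon$. This is the other half of hypothesis 3.
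\end{proof}

\section{Dependence on the rates}
\label{sec:analytic}

\begin{lemma}
\label{le:analytic}
Let all distributions be of phase type. If the network has product form on a set of rates of positive Lebesgue measure, then it has product form at all subcritical rates.
\end{lemma}

\begin{proof}
Choose phase--type representations in which every phase is accessible. The queue lengths and the phases of the streams and of the busy servers form a countable Markov chain. Its transition intensities are bounded and are linear in $\omega=(\lambda,\mu)$. From every state one can reach the empty state $o$ with some fixed arrival phases. So there is a unique closed class, which does not depend on $\omega$.

Fix subcritical $\omega_0$ and uniformise the chain at a rate that strictly exceeds all total jump intensities near $\omega_0$. This gives transition probabilities $P_\omega(x,y)$ that are affine in $\omega$.

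The proof of \eqref{eq:drift} applies with phases in place of ages, and the sublevel sets of $\Psi$ are now finite. Hence, under $\omega_0$ the uniformised chain satisfies a geometric drift condition, and the return time $\tau$ to $o$ has $\E_or^{2\tau}<\infty$ for some $r>1$, see Meyn and Tweedie \cite[Chapter 15]{MT09}. In particular, the stationary distribution $\pi_\omega$ exists and is unique for every subcritical $\omega$.

For a set of states $D$, let $N_\omega(D)$ be the sum, over all excursions from $o$, of the product of the transition probabilities along the excursion times the number of its visits to $D$. Only finitely many distinct affine functions occur among the $P_\omega(x,y)$, and those that are not identically zero are positive at $\omega_0$. So $|P_\omega(x,y)|\le rP_{\omega_0}(x,y)$ for all $x$, $y$ and all complex $\omega$ near $\omega_0$. The series for $N_\omega(D)$ is dominated by that for $\E_o\tau r^\tau$, so its sum is analytic near $\omega_0$. Therefore $\pi_\omega(D)$, which is the ratio of two such sums, is real analytic on the convex open set of subcritical rates.

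It follows that each function
\[
\omega\mapsto\pi_\omega(Q=x)-\prod_k\pi_\omega(Q_k=x_k)
\]
is real analytic on that set. If it vanishes on a subset of positive measure, then it vanishes identically.
\end{proof}

\end{document}
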